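# The graphs that guarantee almost-global consensus on the unit sphere under time-varying weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents on the unit sphere in $\mathbb{R}^d$, $d\ge 3$, each of which repeatedly normalizes a conical combination of its own state and those of its neighbors. The graph is directed and strongly connected. The weights may vary with time, provided that they are uniformly diagonally dominant and that every edge is used regularly. We determine the graphs for which every such weight sequence gives consensus from almost every initial point. This holds if and only if the underlying undirected graph is a path or a cycle, or $n\le d$, or $n=d+1$ and that graph is bipartite. In particular, directed rings of any length reach consensus almost globally, with constant or varying weights. On every graph outside the list, some periodic weight sequence robustly keeps an open set of initial points from consensus. If the graph is symmetric, all matrices in this sequence can be chosen symmetric.

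## 1 Introduction

In Euclidean space, repeated averaging over a strongly connected graph leads to consensus even when the weights are asymmetric and change with time [7]. This insensitivity to the weights is a main reason why consensus algorithms are useful. On a sphere, the best one can hope for is consensus from almost every initial point. This paper asks on which graphs that property is equally insensitive to the weights.

For constant symmetric weights and ambient dimension $d\ge3$, the graph imposes no restriction beyond connectivity. Markdahl, Thunberg and Gonçalves [4] proved almost-global consensus for the gradient flow. Thunberg and Sidorenko [1] studied the projection-based discrete-time algorithm. They showed that if $a_{ii}>\sqrt2\sum_{j\ne i}a_{ij}$, only a null set of initial points converges to a non-consensus fixed point. Both arguments rely on a potential function and on the avoidance of its saddle points, see [5].

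Less is known without a potential. Sidorenko and Thunberg [2] found constant directed weights with attracting rotations for $d=2$, $n\ge3$ and for $d=3$, $n\ge6$. They asked which additional conditions on directed weights ensure almost-global consensus. In [3] they gave a necessary and sufficient condition for consensus on more general star boundaries. The standard sufficient condition is that all states lie in an open hemisphere. This holds almost surely only when $n\le d$, a case used in [6].

For $d\ge3$ and the time-varying weights specified in Section 3, we obtain a complete answer in two parts.

i) Almost-global consensus holds for every weight sequence if the underlying undirected graph is a path or a cycle, if $n\le d$, or if $n=d+1$ and the graph is bipartite. This includes constant weights on directed rings, which are the counterexamples of [2] on the circle. To our knowledge, it is the first almost-global result for this algorithm on such rings with arbitrarily many agents in a fixed dimension.

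ii) On every other strongly connected graph, almost-global consensus fails robustly for some periodic weight sequence. The diagonal dominance can be as strong as desired, and on symmetric graphs the matrices can be symmetric. Thus Theorem 1 of [1] does not extend to almost-global consensus under periodic weights, even on trees.

The dividing line is whether tokens sliding on the graph can undergo an odd permutation. Such parities were studied by Wilson [10]. Their connection with signs of minors goes back to Karlin and McGregor [8], and on rings it is related to the oscillation theory in [9]. In part i) we combine the resulting dominated splittings, see [11], with a density argument that replaces saddle avoidance. In part ii) we adapt the flag method of San Martin and Tonelli [12] and the idea of nullification by time-varying output feedback [14]. Products of tangent projections were used in [2] to produce neutral fixed points.

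Section 2 introduces notation and the token parity, and Section 3 describes the algorithm. Section 4 studies its transition matrices. Sections 5 and 6 contain parts i) and ii), and Section 7 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

Throughout, $\mathcal G=(\{1,\dots,n\},\mathcal E)$ is a strongly connected directed graph without loops, and $n\ge2$. An edge $(i,j)$ means that agent $i$ reads the state of agent $j$. The underlying simple undirected graph is $\bar{\mathcal G}$. A non-negative matrix $A=[a_{ij}]$ is a *weight matrix* for $\mathcal G$ if, for $i\neq j$, $a_{ij}>0$ exactly when $(i,j)\in\mathcal E$.

We write $[Z]_i$ for a row and $[Z]^a$ for a column of a matrix, $e_i$ for a coordinate vector, and $\mathbf 1$ for the vector of ones. Inequalities between vectors or matrices are entrywise. The set $\mathbb S(n,d)$ consists of the $n\times d$ matrices with unit rows and carries its Riemannian measure.

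Place $p$ labeled tokens on distinct nodes. A *slide* moves one token along an edge of $\bar{\mathcal G}$ to a free node. A slide from $j$ to $i$ is *forward* if $(i,j)\in\mathcal E$. Since $\bar{\mathcal G}$ is connected, slides lead from any occupied set to any other of the same size. We call $\mathcal G$ *$p$-orientable* if every sequence of slides that restores the occupied set permutes the tokens evenly.

**Lemma 1.**

i) *Every slide has the same effect on the labeled tokens as some sequence of forward slides.*

ii) *$\mathcal G$ is $p$-orientable for $p=1$ and $p=n$. It is so for all odd $p$ if $\bar{\mathcal G}$ is a path or a cycle, and for $p=n-1$ if $\bar{\mathcal G}$ is bipartite.*

iii) *$\mathcal G$ is not $p$-orientable if $2\le p\le n-2$ and $\bar{\mathcal G}$ has a node of degree at least three, or if $p=n-1$ and $\bar{\mathcal G}$ is not bipartite.*

**Proof:** See Appendix A.1. ∎

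## 3 Consensus algorithm

The states $x_i(k)\in\mathbb S^{d-1}$ evolve by the algorithm of [1], now with time-dependent weights:

$$
x_i(k+1)=\frac{\sum_j a_{ij}(k)x_j(k)}{\big\|\sum_j a_{ij}(k)x_j(k)\big\|}. \tag{1}
$$

If $X(k)\in\mathbb S(n,d)$ has rows $x_i(k)^T$, then

$$
X(k+1)=F_{A(k)}(X(k))=D(k)A(k)X(k),
$$

where the diagonal matrix $D(k)$ contains the reciprocals of the denominators in (1).

Scaling a row of $A(k)$ does not change (1). We call a sequence of non-negative matrices *admissible* for $\mathcal G$ if, after all row sums are scaled to one, there are $\beta>0$ and $k_0$ such that:

- $a_{ij}(k)=0$ whenever $i\ne j$ and $(i,j)\notin\mathcal E$;
- $a_{ii}(k)\ge\frac12+\beta$ for all $i$ and $k$;
- every edge has weight at least $\beta$ at least once in any $k_0$ consecutive steps.

Constant and periodic sequences of strictly diagonally dominant weight matrices are admissible.

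A trajectory *reaches consensus* if all $x_i(k)$ converge to a common point. We say that $\mathcal G$ *guarantees almost-global consensus* in dimension $d$ if, for every admissible sequence, almost every initial point reaches consensus. The condition that will characterize this property is

**(C)** $\bar{\mathcal G}$ is a path or a cycle, or $n\le d$, or $n=d+1$ and $\bar{\mathcal G}$ is bipartite.

## 4 Properties of the transition matrices

In this section and the next, we fix an admissible sequence with row sums one. The diagonal entries of $D(k)$ then lie in $[1,1/(2\beta)]$. Along a trajectory, put

$$
M(k,\ell)=D(k-1)A(k-1)\cdots D(\ell)A(\ell),
$$

so that $X(k)=M(k,\ell)X(\ell)$. These matrices are invertible. The letters $c,C$ denote positive constants whose values may change.

We first recall a standard fact about positive products, see [15].

**Lemma 2.** *Let $B(k)$ be bounded non-negative square matrices with diagonal entries at least $c$. Suppose that every product of $N$ consecutive factors has all entries at least $c$. Put $B(k,\ell)=B(k-1)\cdots B(\ell)$, with row sums $\rho_i(k,\ell)$. Then $\rho_i(k,\ell)\le C\rho_j(k,\ell)$ for all $i,j$, and there are positive probability vectors $\phi_\ell$ such that*

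$$
[B(k,\ell)]_i=\rho_i(k,\ell)\big(\phi_\ell^T+O(\theta^{k-\ell})\big). \tag{2}
$$

*The constants and $\theta<1$ depend only on the assumed bounds, on $N$, and on the matrix size. Moreover, $\phi_\ell^T$ is proportional to $\phi_k^TB(k,\ell)$.*

**Proof:** The row sums are comparable by boundedness when $k-\ell<N$, and by positivity of the last $N$ factors otherwise. At each step the normalized rows are replaced by convex combinations of themselves. Over $N$ steps all coefficients are bounded below. Their convex hulls are therefore nested and shrink geometrically to a point, which is positive. The last claim follows by letting $m\to\infty$ in $B(m,\ell)=B(m,k)B(k,\ell)$. ∎

Orientability allows us to apply this lemma to minors.

**Proposition 1.** *Let $\mathcal G$ be $p$-orientable. For every trajectory there is a subspace $\mathcal L_p\subset\mathbb R^n$ of codimension $p$ such that*

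$$
\frac{\|M(k,0)v\|}{\|M(k,0)y\|}\to0\quad\text{exponentially, for all }v\in\mathcal L_p,\ y\notin\mathcal L_p. \tag{3}
$$

**Proof:** Let $I,J$ be sets of $p$ nodes, and let $A=A(k)$. By orientability there are signs $\varsigma_I$ such that every bijection $J\to I$ produced by slides has sign $\varsigma_I\varsigma_J$, relative to the increasing orders.

Each nonzero term of the minor $\det A[I,J]$ corresponds to a bijection $J\to I$. This bijection consists of disjoint paths from $J\setminus I$ to $I\setminus J$ and a permutation of the remaining set $R\subset I\cap J$. Advancing the tokens along the paths, front token first, is a sequence of slides. Summing over the permutations of $R$ therefore gives

$$
\varsigma_I\varsigma_J\det A[I,J]=\sum_{\text{path systems}}\Big(\prod_{\text{path edges}}a_{ij}\Big)\det A[R,R].
$$

By uniform diagonal dominance, all principal minors are bounded below by a positive constant.

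Let $B(k)$ have entries $\varsigma_I\varsigma_J\det (D(k)A(k))[I,J]$. It is non-negative, and its diagonal is bounded below. The entry belonging to any forward slide is bounded below at least once in every $k_0$ steps. By Lemma 1 i), forward slides connect all occupied sets, so Lemma 2 applies. By the Cauchy–Binet formula, $B(k,\ell)$ represents the action of $M(k,\ell)$ on $p$-vectors $\xi$ in the coordinates $\varsigma_I\xi_I$.

Define $\omega_\ell(\xi)=\sum_I\phi_\ell(I)\varsigma_I\xi_I$. By (2), this nonzero form is a limit of multiples of exterior products of $p$ rows of $M(k,\ell)$. Hence it is itself an exterior product of $p$ linear forms. Let $\mathcal L(\ell)$ be their common kernel. The last part of Lemma 2 gives $\mathcal L(k)=M(k,0)\mathcal L(0)$. Set $\mathcal L_p=\mathcal L(0)$.

Given $v$ and $y$, choose $\zeta=y_2\wedge\dots\wedge y_p$ with $\omega_0(y\wedge\zeta)\ne0$. Note that $\omega_0(v\wedge\zeta)=0$. Write $v(k),y(k),\zeta(k)$ for the images under $M(k,0)$. For large $k$, (2) gives

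$$
\|v(k)\wedge\zeta(k)\|\le C\theta^k\|y(k)\wedge\zeta(k)\|,\qquad
|\omega_k(y(k)\wedge\zeta(k))|\ge c\|y(k)\wedge\zeta(k)\|.
$$

The second inequality bounds from below the angle between $\mathcal L(k)$ and the $p$-plane of $y(k)\wedge\zeta(k)$. Thus $\|v(k)\wedge\zeta(k)\|\ge c\|v(k)\|\|\zeta(k)\|$, and the first inequality yields (3). ∎

## 5 Consensus for paths, cycles and small networks

### 5.1 Trajectories that approach a great subsphere

The next result holds on every strongly connected graph.

**Proposition 2.** *Let $d\ge2$. The set of initial points that do not reach consensus, and for which $\sum_k\|X(k)e\|_\infty<\infty$ for some unit vector $e$, has measure zero.*

**Proof:** All constants in this proof are independent of the trajectory and of the starting time. Lemma 2, applied to $D(k)A(k)$, gives

$$
x_i(k)=\rho_i(k,\ell)\big(X(\ell)^T\phi_\ell+O(\theta^{k-\ell})\big). \tag{4}
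$$

If $X(\ell)^T\phi_\ell\ne0$ for some $\ell$, consensus is reached exponentially fast. This happens whenever $X(\ell)e>0$ for some $e$. Conversely, a trajectory that reaches consensus enters an open hemisphere. So the set $\mathcal N_\ell$ of points that fail to reach consensus when started at time $\ell$ is closed.

Let $X(0)\in\mathcal N_0$, and put $g_k=\|M(k,0)\|_\infty$. Since $\|x_i(k)\|=1$, (4) gives $\rho_i(k,\ell)\ge c\theta^{-(k-\ell)}$. Since row sums are comparable,

$$
\|M(k,\ell)\|_\infty\le C\frac{g_k}{g_\ell},\qquad \frac{g_\ell}{g_k}\le C\theta^{k-\ell}. \tag{5}
$$

Put $y(k)=X(k)e$, and suppose first that $\sum_k\|y(k)\|_\infty\le\gamma$, where $\gamma\le1/2$ is a small constant. We show that $X(0)$ is not a density point of $\mathcal N_0$.

Fix a small constant $\varepsilon$ and a large time $K$, and put $r=\varepsilon/g_K$. Consider initial points $X'(0)$ with

$$
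\|x_i'(0)-x_i(0)\|\le r,\qquad e^T(x_i'(0)-x_i(0))\ge r/4\qquad\text{for all }i. \tag{6}
$$

As $|e^Tx_i(0)|\le1/2$, these points fill a fixed fraction of the $r$-neighborhood of $X(0)$ when $r$ is small. Primes will refer to their trajectories.

Let $\delta_k=\max_i\|x_i'(k)-x_i(k)\|$. Corresponding diagonal entries of $D'(k)$ and $D(k)$ have ratio between $e^{-C\delta_k}$ and $e^{C\delta_k}$. The inequality

$$
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{\|a-b\|}{\sqrt{\|a\|\|b\|}}
$$

then gives $\delta_k\le\exp(C\sum_{\ell<k}\delta_\ell)\,g_kr$. For small $\varepsilon$, induction and (5) show that

$$
\delta_k\le2\varepsilon\frac{g_k}{g_K},\qquad \tfrac12M(k,\ell)\le M'(k,\ell)\le2M(k,\ell)\qquad(\ell\le k\le K).
$$

Subtracting the recursions for $y'$ and $y$ gives

$$
y'(K)-y(K)=M'(K,0)\big(y'(0)-y(0)\big)+\sum_{\ell<K}M'(K,\ell+1)\big(D'(\ell)D(\ell)^{-1}-I\big)y(\ell+1).
$$

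Every entry of the first term is at least $c\varepsilon$. By (5), the sum has norm at most $C\varepsilon\gamma$. Choose $\gamma<c/(2C)$. Since $y(K)\to0$, we obtain $y'(K)>0$ for large $K$. Thus all points in (6) reach consensus. As $r\to0$ when $K\to\infty$, the point $X(0)$ is not a density point of $\mathcal N_0$.

The same argument applies at every starting time $\ell$. Hence each trajectory in the proposition eventually visits a point of some $\mathcal N_\ell$ that is not a density point. For each $\ell$, such points form a null set by the Lebesgue density theorem.

It remains to pull these sets back to time zero. Each $F_{A(k)}$ is real analytic on the connected manifold $\mathbb S(n,d)$. Its differential at a consensus point is the invertible map $A(k)\otimes I_{d-1}$. It is therefore a local diffeomorphism off a null set, and preimages of null sets are null. ∎

### 5.2 Main result

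**Theorem 1.** *Let $d\ge3$, and let $\mathcal G$ be strongly connected and satisfy* (C). *For every admissible sequence, Algorithm* (1) *reaches consensus exponentially fast from each point of an open set of full measure.*

**Proof:** By Proposition 2 and the first paragraph of its proof, it suffices to find, for every trajectory, a unit vector $e$ such that $X(k)e$ decays exponentially. If $\operatorname{rank}X(0)<d$, take $e$ in the kernel. Otherwise the column space $\mathcal W$ of $X(0)$ has dimension $d$.

List $0$ together with all $p$ for which $\mathcal G$ is $p$-orientable. By (C) and Lemma 1 ii), consecutive numbers in this list differ by less than $d$. Put $\mathcal L_0=\mathbb R^n$. The subspaces $\mathcal L_p$ are nested, since otherwise (3) would give two vectors that each decay relative to the other.

As $\mathcal L_n=\{0\}$, there are consecutive $p<p'$ with $\mathcal W\subset\mathcal L_p$ and $\mathcal W\not\subset\mathcal L_{p'}$. Since $p'-p<d$, some unit vector $e$ satisfies $X(0)e\in\mathcal L_{p'}$. Take $y\in\mathcal W\setminus\mathcal L_{p'}$. The vectors $M(k,0)y$ are bounded because $X(k)$ is bounded. By (3), $X(k)e$ decays exponentially. ∎

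## 6 General graphs

In this section $d\ge3$ and (C) fails. We construct an attractor on which, once per period, the agents are gathered near two antipodal points. Agents travel between these two poles, and each such passage changes a perturbation in one selected direction. We arrange the passages so that all perturbations of the shape are contracted.

### 6.1 Steering of unnormalized states

Let $\mathcal S$ be the semigroup generated by the positive diagonal matrices and the matrices $I+te_ie_j^T$ with $(i,j)\in\mathcal E$ and $t\ge0$. A *frame* is an $n\times d$ matrix $Z$ of rank $d$, with rows $z_i^T$. It is *balanced* if $w^TZ=0$ for some $w>0$, which is an open condition. We write $Z\simeq Z'$ if the frames agree up to the sign of the last column.

**Proposition 3.** *There is an open set $\mathcal O$ of frames that contains a balanced frame and is invariant under left multiplication by $\mathcal S$ and right multiplication by invertible matrices. For every balanced $Z$ and every $Z'\in\mathcal O$, some $S\in\mathcal S$ satisfies $SZ\simeq Z'$.*

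**Proof:** See Appendix A.2. ∎

### 6.2 Dynamics near two antipodal points

We denote the first column of a frame by $u$, and call the frame *regular* if $u$ has no zero entry. A regular frame determines signs $s_i=\operatorname{sign}u_i$ and points $\eta_i\in\mathbb R^{d-1}$ through $z_i=u_i(1,\eta_i)$. The corresponding states on the sphere are

$$
[X_\varepsilon(s,\eta)]_i=s_i\frac{(1,\varepsilon\eta_i)}{\|(1,\varepsilon\eta_i)\|}.
$$

We record a perturbation $\delta\eta$ in a matrix $V$ with rows $v_i=u_i\,\delta\eta_i$. Coordinates in $\mathbb R^{d-1}$ and columns of $V$ are numbered $2,\dots,d$.

The following *moves* take regular frames to regular frames and act linearly on $V$.

**(M1)** Multiply $Z$ and $V$ from the left by a positive diagonal matrix.

**(M2)** For $(i,j)\in\mathcal E$ and $t\ge0$ with $u_i(u_i+tu_j)>0$, replace $z_i$ by $z_i+tz_j$ and $v_i$ by $v_i+tv_j$.

**(M3)** Let $(i,j)\in\mathcal E$ and $u_iu_j<0$. Put $t_0=-u_i/u_j$, and suppose that $z_i+t_0z_j=(0,q)$ with $q\ne0$. For $t>0$, replace

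$$
z_i\to(0,q)+tz_m,\qquad
v_i\to\Big(I-(1-\sigma)\frac{qq^T}{\|q\|^2}\Big)(v_i+t_0v_j)+tv_m. \tag{7}
$$

The choice $m=j$, $\sigma=-1$ is always allowed. If there is an edge $(i,l)$ with $u_iu_l>0$, we also allow $m=j$ with $\sigma\in[-1,0]$, and $m=l$ with $\sigma\in[0,1]$.

We call (M3) a *crossing*, and a finite sequence of moves a *route*. A fixed product of generators of $\mathcal S$ defines a route from every frame outside a null set. Indeed, an addition that reverses the sign of $u_i$ is a crossing with $\sigma=-1$.

Fix $\alpha\ge1$. Consider the weight matrices for $\mathcal G$ with $a_{ii}>\alpha\sum_{j\ne i}a_{ij}$ for all $i$, and require them to be symmetric if $\mathcal G$ is symmetric. Let $\mathfrak F$ be the set of uniform limits of finite compositions of the corresponding maps $F_A$. This set is closed under composition, and its elements commute with the common action of the orthogonal group $\mathbb O(d)$.

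**Lemma 3.** *Let a route in which no $\sigma$ vanishes lead from a frame with data $(s,\eta^0)$ to one with data $(s',\eta^1)$. There are a smooth map $\Psi$ near $\eta^0$, with $\Psi(\eta^0)=\eta^1$, and maps $\Phi_\varepsilon\in\mathfrak F$ such that*

$$
\Phi_\varepsilon(X_\varepsilon(s,\eta))=X_\varepsilon\big(s',\Psi(\eta)+o(1)\big)
$$

*as $\varepsilon\to0$, uniformly near $\eta^0$. In the coordinates $V$, the differential of $\Psi$ at $\eta^0$ is the linear map of the route.*

**Proof:** See Appendix A.3. ∎

The *type* of a crossing is the index of the first nonzero coordinate of $q$. For $a\in\{2,\dots,d\}$, we define the *column map* $T_a$ of a route as follows. It performs on $y\in\mathbb R^n$ the same row operations as the route performs on $Z$, except that at a crossing of type $a$ it sets

$$
y_i\to\sigma(y_i+t_0y_j)+ty_m .
$$

The map $T_a$ carries the first $a-1$ columns of the initial frame to those of the final frame, because the bracket vanishes for these columns.

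Fix a regular balanced frame $Z_*\in\mathcal O$, and let $\mathcal Z_a$ be the span of its first $a-1$ columns.

**Proposition 4.** *There is a route from $Z_*$ to itself such that $T_a\mathbb R^n\subset\mathcal Z_a$ for all $a=2,\dots,d$.*

**Proof:** See Appendix A.4. ∎

### 6.3 Main result

**Theorem 2.** *Let $d\ge3$ and $\alpha\ge1$, and let $\mathcal G$ be strongly connected and violate* (C). *There is a periodic sequence of weight matrices for $\mathcal G$, satisfying $a_{ii}(k)>\alpha\sum_{j\neq i}a_{ij}(k)$, for which a nonempty open set of initial points does not reach consensus. The same set fails under all sufficiently small perturbations of the weights, periodic or not. If $\mathcal G$ is symmetric, all matrices in the sequence can be chosen symmetric.*

**Proof:** Take the route of Proposition 4. For small $\mu>0$, multiply column $a$ of $Z_*$ by $\mu^{a-2}$ for each $a\ge2$. Replace each vanishing $\sigma$ by $\pm\mu$, with the allowed sign. The same moves form a route from the scaled frame to itself. Let $(s,\eta^*)$ be the data of this frame, and let $\Psi,\Phi_\varepsilon$ be given by Lemma 3.

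At a crossing of type $a$, the matrix $qq^T/\|q\|^2$ tends to $e_ae_a^T$ as $\mu\to0$. Hence the linear map of the route tends to the map that applies $T_a$ to column $a$ of $V$, for every $a$.

We compare the image of this limit with the infinitesimal isometries of $\eta^*$. A translation in direction $a$ has $[V]^a=u$ and all other columns zero. For $2\le b<a$, a suitably scaled rotation in the plane $(b,a)$ has

$$
[V]^a=[Z_*]^b,\qquad [V]^b=-\mu^{a-b}[Z_*]^a,
$$

and all other columns zero. So every $V$ with $[V]^a\in\mathcal Z_a$ for all $a$ lies within $O(\mu)\|V\|$ of an infinitesimal isometry.

The conversion between $V$ and $\delta\eta$ does not depend on $\mu$. We can therefore fix $\mu$ such that, for every $\delta\eta$, the vector $\mathcal D\Psi(\eta^*)\delta\eta$ lies within $\frac14\|\delta\eta\|$ of an infinitesimal isometry. By Taylor's theorem, there is a small $r>0$ with the following property. Whenever $\|\eta-\eta^*\|\le r$, some isometry of $\mathbb R^{d-1}$ moves $\Psi(\eta)$ to within $r/2$ of $\eta^*$.

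These isometries form a bounded set. Up to a uniform error $o(1)$ in $\eta$, each is induced by an element of $\mathbb O(d)$. Its linear part acts on the last $d-1$ coordinates, and a translation by $\xi$ comes from a rotation through the angle $\varepsilon\|\xi\|$. Thus, for small $\varepsilon$, the map $\Phi_\varepsilon$ sends the compact set

$$
\mathcal K=\{X_\varepsilon(s,\eta)Q:\ \|\eta-\eta^*\|\le r,\ Q\in\mathbb O(d)\}
$$

into its interior.

This inclusion survives small uniform changes of the map. It therefore holds for a finite composition of permitted maps $F_A$, and for all small perturbations of their weights. Repeat this composition periodically. Every trajectory that starts in $\mathcal K$ returns to $\mathcal K$ after each period. Since $Z_*$ is balanced, $s$ takes both signs, so every point of $\mathcal K$ has two nearly antipodal states. ∎

Theorems 1 and 2 together give the classification.

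**Corollary 1.** *For $d\ge3$, a strongly connected directed graph guarantees almost-global consensus under all admissible weight sequences if and only if it satisfies* (C).

On the ordinary sphere $\mathbb S^2$, these are exactly the graphs for which $\bar{\mathcal G}$ is a path, a cycle, or the star with three leaves. For the complete graph, the hemisphere bound $n\le d$ is sharp for every $d\ge3$. On a symmetric graph that violates (C), the choice $\alpha=\sqrt2$ gives a failing sequence in which every single matrix satisfies the hypotheses of [1, Theorem 1].

## 7 Conclusions

For $d\ge3$, we have characterized the strongly connected graphs on which projection-based consensus is almost global for all admissible time-varying weights. Once $n\ge d+2$, only paths and cycles qualify. On these graphs every trajectory approaches a great subsphere, and this forces almost-global consensus without a potential function. On all graphs that violate (C), periodic weights can sustain robust disagreement.

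Theorem 1 applies to constant weights, whereas Theorem 2 needs time variation. We have not classified the graphs for constant weights, nor treated the circle $d=2$. The construction gives no bound on the period or on the ratios between weights. Its symmetric matrices have widely different diagonal entries.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

i) It suffices to undo a forward slide by forward slides. Its edge lies on a directed cycle, say of length $L$. Advance each of the remaining tokens on this cycle by one step, beginning with the nearest one behind the token just moved. All tokens on the cycle have now advanced once. The cycle has a free node, so such a round can be repeated. After $L$ rounds in total, every token is back in its original place.

ii) The cases $p=1$ and $p=n$ are immediate. On a path or a cycle, slides preserve the cyclic order, and a cyclic shift of an odd number of tokens is even. For $p=n-1$, each slide transposes a token and the free position. In a bipartite graph, the free position returns only after an even number of slides.

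iii) Take a node with three neighbors. Put tokens on two of the neighbors, leave the node and the third neighbor free, and put the other $p-2\le n-4$ tokens elsewhere. The two tokens can then be exchanged. For $p=n-1$, move the free position once around a cycle of odd length $L$. This permutes $L-1$ tokens cyclically, which is an odd permutation. ∎

### A.2 Proof of Proposition 3

We use Krener's theorem [13]. If the Lie algebra generated by a family of analytic vector fields spans every tangent space, then the set reachable by concatenated forward flows in total time at most $\tau$ has nonempty interior, for every $\tau>0$.

By strong connectivity, the matrices $\pm e_ie_i^T$ and $e_ie_j^T$, $(i,j)\in\mathcal E$, generate the Lie algebra of all $n\times n$ matrices. Hence for every $\tau>0$ there is a nonempty open set $\mathcal U_\tau$ of products of their exponentials with total time at most $\tau$. It follows that the interior $\mathcal S^\circ$ is dense in $\mathcal S$. It is also invariant under multiplication by $\mathcal S$ on either side.

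We order eigenvalues by decreasing modulus, and call a matrix *split* if it is diagonalizable with positive eigenvalues. Every $S\in\mathcal S^\circ$ yields a split element of $\mathcal S^\circ$ with the same pattern of equal moduli. To see this, perturb each real elementary divisor so that its roots are distinct, keep their modulus, and have arguments in $\pi\mathbb Q$. Then take a suitable power.

*Step 1: for each $p\in\{2,\dots,d\}$, some element of $\mathcal S^\circ$ has $|\lambda_p|=|\lambda_{p+1}|$.*

Suppose not. Then $\lambda_1\cdots\lambda_p$ is real, nonzero and continuous on $\mathcal S^\circ$. A path in $\mathcal S$ from $I$ to $S\in\mathcal S^\circ$, multiplied by $S$, joins $S$ to $S^2$ inside $\mathcal S^\circ$. So this product is positive throughout $\mathcal S^\circ$.

Since (C) fails, Lemma 1 gives a sequence of forward slides that permutes $p$ tokens oddly. Start with the coordinate projection onto the occupied nodes. For each slide from $j$ to $i$, add row $j$ to row $i$ and then set row $j$ to zero. The resulting matrix lies in the closure of $\mathcal S$. It has $p$ eigenvalues of modulus one with product $-1$, and its other eigenvalues vanish. Nearby elements of $\mathcal S^\circ$ have $\lambda_1\cdots\lambda_p<0$, a contradiction.

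*Step 2: these coincidences can occur simultaneously.*

Let $\mathcal R$ be the set of complete flags in $\mathbb R^n$ that can be reached from every complete flag by an element of $\mathcal S^\circ$. This set is invariant under $\mathcal S$.

If $S\in\mathcal S^\circ$ is split, the flag $F$ of any eigenbasis ordered by non-increasing eigenvalues belongs to $\mathcal R$. Indeed, let $F'$ be any flag. Perturb $S$, keeping $F$, so that its eigenvalues strictly decrease and its reversed eigenflag is transverse to $F'$. Then $S^kF'\to F$, and an element near $S$ maps $S^kF'$ exactly to $F$ for large $k$.

Let $2\le p\le d$. By Step 1, $\mathcal R$ contains some flag together with all flags that differ from it only in the $p$-dimensional subspace. Elements of $\mathcal S^\circ$ carry this flag to every other flag of $\mathcal R$. Thus every flag of $\mathcal R$ has the same property.

Now take a split $S\in\mathcal S^\circ$ with distinct eigenvalues and eigenflag $F$. For a permutation $\pi$ of $\{2,\dots,d+1\}$, let $F^\pi$ be the flag of the permuted eigenbasis. Using adjacent transpositions, we obtain $F^\pi\in\mathcal R$. Choose $P_\pi,Q_\pi\in\mathcal S^\circ$ with $P_\pi F=F^\pi$ and $Q_\pi F^\pi=F$. The matrix

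$$
\prod_\pi Q_\pi S^kP_\pi
$$

preserves $F$. Its eigenvalue on the $m$th quotient of $F$ is $c_m\prod_\pi\lambda_{\pi(m)}^k$, where $c_m\ne0$ does not depend on $k$.

In the factor with $\pi=\mathrm{id}$, replace each $\lambda_m$ by $\lambda_m|c_m|^{-1/k}$. For large $k$ the modified $S$ remains in $\mathcal S^\circ$. The moduli in positions $2,\dots,d+1$ are now equal, and differ from all the others. Passing to a split element and rescaling, we obtain $S_0\in\mathcal S^\circ$ with

$$
\lambda_1>\lambda_2=\dots=\lambda_{d+1}=1,
$$

and any remaining eigenvalues less than one.

*Step 3: steering.*

Let the columns of $Z_0$ be a basis of the eigenspace of $S_0$ for the eigenvalue one. As an interior point of a set of non-negative matrices, $S_0$ has positive entries. Its left Perron vector $w>0$ satisfies $w^TZ_0=0$. Define

$$
\mathcal O=\{SZ_0g:\ S\in\mathcal S^\circ,\ g\text{ invertible}\}.
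$$

This set is open, has the required invariance, and contains the balanced frame $Z_0$.

Given a balanced $Z$, scale its rows so that $w^TZ=0$. Slightly tilt the stable subspace of $S_0$ inside $w^\perp$ so that it meets the column space of $Z$ only in zero. Then $S_0^kZ\to Z_0g$ for some invertible $g$. For large $k$, an element of $\mathcal S^\circ$ near $S_0$ maps $S_0^kZ$ exactly to $Z_0g$.

Finally, $\{h:Z_0h\in\mathcal S^\circ Z_0\}$ is an open semigroup containing $I$. It therefore contains all $h$ with positive determinant. Hence from $Z_0g$ we can reach every $Z_0g'$ up to $\simeq$, and then every frame in $\mathcal O$ up to $\simeq$. ∎

### A.3 Proof of Lemma 3

Let $(i,j)\in\mathcal E$ and $0<h<1/\alpha$. The *step* that replaces $x_i$ by $(x_i+hx_j)/\|x_i+hx_j\|$ and fixes all other agents belongs to $\mathfrak F$. To obtain it, take $a_{ii}=1$ and $a_{ij}=h$, with $a_{ji}=h$ in the symmetric case. Let all other edge weights tend to zero and all other diagonal entries tend to infinity.

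Iterating small steps shows that $\mathfrak F$ also contains the *flow* $\dot x_i=(I-x_ix_i^T)x_j$ for any time $\tau\ge0$. This flow moves $x_i$ along a half great circle from $-x_j$ to $x_j$. It multiplies $\tan(\vartheta/2)$ by $e^\tau$, where $\vartheta$ is the angle between $x_i$ and $-x_j$.

It suffices to treat single moves. Put $\xi=\eta_i-\eta_j$, with nominal value $\xi^0$. Move (M1) does not change $(s,\eta)$. For (M2), put $c=u_i/(u_i+tu_j)$. The flow for time $|\log c|$ gives $\eta_i\to\eta_j+c\xi$ in the limit, which is the required linear map.

For (M3), we have $q=u_i\xi^0$. Put $\hat\xi=\xi/\|\xi\|$, and proceed in three phases.

First flow toward $x_j$ with $e^\tau=2/(\varepsilon\|\xi^0\|)$. This gives

$$
x_i=s_i(\cos\vartheta,\ \hat\xi\sin\vartheta)+o(1),\qquad \tan(\vartheta/2)=\|\xi\|/\|\xi^0\|.
$$

The second phase is needed only if $|\sigma|<1$. In the limit, $x_j=-s_ie_1$ and $x_l=s_ie_1$. Take one step toward $x_j$, and then flow toward $x_l$ for the time that restores the nominal angle $\pi/2$. Both operations preserve $\hat\xi$. Their derivatives in $\vartheta$ along the nominal motion are $(1+h^2)^{-1}$ and $(1+h^2)^{1/2}$. Repeat the pair $N$ times, where $N$ and $h$ satisfy $(1+h^2)^{-N/2}=|\sigma|$. The logarithmic derivative of $\tan(\vartheta/2)$ with respect to $\|\xi\|$ is now $|\sigma|$ at $\xi^0$.

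Finally, flow toward $x_m$ with $e^\tau=2/(\varepsilon\kappa)$, where $\kappa=\|\xi^0\|\,|u_i/(tu_m)|$. The new sign is $s_m$. The limiting new position is

$$
\eta_l+\kappa\tan(\vartheta/2)\,\hat\xi\quad(m=l),\qquad
\eta_j-\kappa\cot(\vartheta/2)\,\hat\xi\quad(m=j).
$$

In both cases its nominal value is $\eta_m+\frac{u_i}{tu_m}\xi^0$, and its differential is

$$
\delta\eta_m+\frac{u_i}{tu_m}\Big(I-(1-\sigma)\frac{qq^T}{\|q\|^2}\Big)\delta\xi .
$$

Multiplication by the new value $tu_m$ of $u_i$ gives (7). All limits are uniform near the nominal point, because $\xi^0\ne0$. ∎

### A.4 Proof of Proposition 4

Changing the sign of the last column of a frame affects neither the available moves nor the column maps. We may therefore identify frames under $\simeq$. Running the final route twice makes it end exactly at $Z_*$.

Call a route from $Z_*$ to $Z_*$ a *loop*. The column map $T_a$ of every loop preserves $\mathcal Z_a$. So it suffices to find a suitable loop for each $a$ separately and concatenate them. Fix $a$, and let $\mathcal T$ be the semigroup of column maps $T_a$ of loops.

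**Lemma 4.** *Let $Z$ be regular and balanced, and let $Z'\in\mathcal O$ be regular. There are routes from $Z$ to $Z'$ with invertible column maps. Moreover:*

i) *If $y$ is outside the column space of $Z$, its images under these maps form a set with nonempty interior.*

ii) *If $Z'_\nu\to Z'$, then for large $\nu$ there are routes from $Z$ to $Z'_\nu$ whose column maps converge to an invertible matrix.*

**Proof:** Take $U_1,U_2$ in the set $\mathcal U_\tau$ of Appendix A.2, with $\tau$ small. Then $U_1Z$ is balanced and $U_2^{-1}Z'\in\mathcal O$. Near $Z$ and $Z'$, each $U\in\mathcal U_\tau$ is realized by a route without crossings, whose column map is $U$.

Proposition 3 gives $S\in\mathcal S$ with $U_2SU_1Z\simeq Z'$. For any frame $\tilde Z$, the map $U\mapsto U\tilde Z$ is open. We may thus perturb $U_1$ so that a fixed factorization of $S$ is a route from $U_1Z$, and then perturb $U_2$ to restore the endpoint. All crossings have $\sigma=-1$, so the column map is invertible.

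For i), replace $U_1$ by $U_1(I+H)$, where $H$ is small and $HZ=0$. The frames on the rest of the route are unchanged, while $(I+H)y$ covers a neighborhood of $y$. For ii), adjust only $U_2$. ∎

*Step 1: for $y\notin\mathcal Z_a$, the set $\{Ty:T\in\mathcal T\text{ invertible}\}$ has nonempty interior.*

By Lemma 4 i), we may assume that $y=Z_*\gamma$, where $\gamma_b\ne0$ for some $b\ge a$. Choose $q$ of type $a$ such that $(0,q)^T\gamma\ne0$ for either sign of the last coordinate of $q$.

Take an edge $(i,j)$ and a balanced frame in $\mathcal O$ with pairwise independent rows. After right multiplication, $z_i=(0,q)$ and all other entries of $u$ are nonzero. For small $\delta>0$, Lemma 4 gives a route from $Z_*$ to this frame with $z_i$ replaced by $z_i-\delta z_j$. Follow it by the crossing to $z_i+\delta z_j$, with $\sigma=-1$. The final frame is balanced. So are all earlier ones, since $w^TS>0$ for $w>0$ and $S\in\mathcal S$.

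Along this route, the image of $y$ equals the current frame times $\gamma$ until the first crossing of type $a$ at which $y_i+t_0y_j\ne0$. Such a crossing exists by the choice of $q$. Immediately afterwards, the two vectors differ by a nonzero multiple of a coordinate vector. The column space of a balanced frame contains no coordinate vector. Stop the route there and return to $Z_*$ by Lemma 4 i).

*Step 2: loops with an adjustable gain.*

Since $\mathcal G$ is not a directed cycle, some node $i$ has two edges $(i,j)$ and $(i,l)$. Let $\Delta_\tau$ be the identity matrix with its $i$th diagonal entry replaced by $\tau\in\mathbb R$. We construct $G_\nu(\tau)\in\mathcal T$, defined for $|\tau|\le\nu$ and affine in $\tau$, such that along a subsequence

$$
G_\nu(\tau)\to P\Delta_\tau P',\qquad P,P'\text{ invertible},\qquad Pe_i\notin\mathcal Z_a. \tag{8}
$$

Choose a spanning tree rooted at $i$ in which every parent reads its children. Let $B\in\mathcal S$ add each row to the row of its parent, working from the leaves to the root. Then $[B]_i=\mathbf 1^T$. The set

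$$
\mathcal H=\{Z\text{ balanced}:\ B^{-1}\Delta_0Z\in\mathcal O\}
$$

is open and invariant under right multiplication by invertible matrices. It is also nonempty. Indeed, take $\tilde Z\in\mathcal O$ with $\mathbf 1^T\tilde Z=0$, and replace the zero row $i$ of $B\tilde Z$ by minus the sum of its other rows.

Since $d\ge3$, some frame in $\mathcal H$ has independent rows $z_i,z_j,z_l$, and after right multiplication it has $u_i=0$ and $u_j<0<u_l$. Choose $Z\in\mathcal H$ close to this frame with $u_i>0$. By avoiding a null set, we ensure that:

- $Z$ and $B^{-1}\Delta_0Z$ are regular;
- for every positive integer $\nu$, the additions in $B$ form a route from $B^{-1}\Delta_{1/\nu}Z$ to $\Delta_{1/\nu}Z$.

With $t_0=-u_i/u_j$ and a small $\delta>0$, put

$$
(0,q_1)=z_i+t_0z_j,\qquad (0,q_2)=(0,q_1)+\delta(u_lz_j-u_jz_l).
$$

Let $Z^+$ be $Z$ with row $i$ replaced by $(0,q_2)+\delta z_l$. It is balanced when $u_i$ and $\delta$ are small. The vectors $q_1,q_2$ are independent. An invertible change of the last $d-1$ columns preserves all the properties above. We use it to make $q_1$ of type $a$ and $q_2$ of a different type.

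For every $\sigma\in[-1,1]$, two crossings at node $i$ lead from $Z$ to $Z^+$:

- If $\sigma\ge0$, cross along $(i,j)$ with multiplier $\sigma$, $m=l$ and $t=-\delta u_j$. Then cross along $(i,j)$ with multiplier $1$, $m=l$ and $t=\delta$.
- If $\sigma\le0$, cross along $(i,j)$ with multiplier $\sigma$, $m=j$ and $t=\delta u_l$. Then cross along $(i,l)$ with multiplier $-1$, $m=l$ and $t=\delta$.

In both cases the crossing vectors are $q_1$ and $q_2$. The column map $C_\sigma$ of the pair therefore changes only entry $i$, by

$$
y_i\to\sigma(y_i+t_0y_j)+\delta(u_ly_j-u_jy_l+y_l).
$$

Now form the loop

$$
Z_*\to B^{-1}\Delta_{1/\nu}Z\to\Delta_{1/\nu}Z\to Z\to Z^+\to Z_*,
$$

with $\sigma=\tau/\nu$. Its first and last parts come from Lemma 4. The column maps of its second part are bounded and have determinant $\pm1$. Thus the combined column map $P'_\nu$ of the first two parts converges, along a subsequence, to an invertible $P'$. If $T'$ is the invertible column map of the last part, then

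$$
G_\nu(\tau)=T'C_{\tau/\nu}\Delta_\nu P'_\nu\to T'R\Delta_\tau P',
$$

where $R$ adds $\delta(u_ly_j-u_jy_l+y_l)$ to entry $i$. Put $P=T'R$. We have $Pe_i=T'e_i\notin\mathcal Z_a$, because $e_i$ is outside the column space of $Z^+$. This proves (8).

*Step 3: every $y\notin\mathcal Z_a$ is annihilated by an element of $\mathcal T$.*

Consider the matrices $L=P'TP$ with $T\in\mathcal T$ invertible. By Step 1 and (8), the vectors $Le_i$ form a set with nonempty interior. We can therefore choose $L_{n-1},\dots,L_1$ successively so that

$$
c_n=e_i,\qquad c_k=L_{n-1}\cdots L_ke_i\quad(k<n)
$$

form a basis. Put $L_n=I$, and consider the linear system

$$
y^{k+1}=L_k(y^k+b_ke_i),\qquad k=1,\dots,n .
$$

Its final state is $L_{n-1}\cdots L_1y^1+\sum_kb_kc_k$. So the condition $y^{n+1}=0$ defines a linear bijection between $y^1$ and $b\in\mathbb R^n$.

Under this condition, $y^k=L_k^{-1}y^{k+1}-b_ke_i$, and $y^{k+1}$ depends only on $b_{k+1},\dots,b_n$. Each entry $y^k_i$ is thus a nonzero linear function of $b$, and hence of $y^1$. By Step 1, we may choose $y^1=P'T_0y$ with $T_0\in\mathcal T$ such that none of these $n$ entries vanishes.

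Set $\tau_k=1+b_k/y^k_i$. Then

$$
\Delta_{\tau_n}L_{n-1}\Delta_{\tau_{n-1}}\cdots L_1\Delta_{\tau_1}P'T_0y=0. \tag{9}
$$

As a function of $(\tau_1,\dots,\tau_n)$, the left side has an invertible Jacobian at this zero. Indeed, the change of variables $b_k=(\tau_k-1)y^k_i$ has a triangular Jacobian with nonzero diagonal.

Multiply (9) by $P$, and replace each factor $P\Delta_{\tau_k}P'$ by $G_\nu(\tau_k)$. The coefficients of the resulting polynomial map converge to those of the original one. By the implicit function theorem, it has a nearby zero for large $\nu$ in the subsequence. This gives $T\in\mathcal T$ with $Ty=0$.

To finish, take an element of $\mathcal T$ of minimal rank. If its image contained a vector outside $\mathcal Z_a$, Step 3 would produce an element of smaller rank. Hence its image lies in $\mathcal Z_a$. ∎
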